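\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PP}{(\mathrm{P})}
\newenvironment{pf}{\noindent\textbf{Proof }}{\hfill$\square$\medskip}

\title{Relaxed Lagrangian duality in convex infinite optimization:\\ Euler characteristic and the number of multipliers}
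\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex optimization problems with infinitely many constraints, a Slater point, and semialgebraic (more generally, o-minimally definable) data. We relate their relaxed Lagrangian-Haar duals to the Euler characteristics of the sets of active or violated indices at infeasible points. In finitely many variables, a primal formula gives the Euler characteristic of the space of index sets that carry a Lagrange multiplier. It needs neither compactness nor continuity in the index, and it yields a condition for $\cH$-strong duality which is always sufficient and generically necessary. In any locally convex space, for a compact index set and data upper semicontinuous in the index, stable strong duality holds with one multiplier if these Euler characteristics are odd, with $k$ multipliers if they take $k$ values, all nonzero, and with $q-1$ multipliers if none is divisible by the prime power $q$. These bounds are attained, and no bound exists for other moduli. We also determine all the conditions on the Euler characteristic that can replace quasiconcavity in the minimax theorem for definable data.
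\end{abstract}

\section{Introduction}

This paper studies how many multipliers are needed, and where they can be placed, in the Lagrangian dual of the \textit{convex infinite programming} (CIP) \textit{problem}
\[
\PP\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ \ t\in T,
\]
whose data are proper convex functions on a Hausdorff locally convex space $X$. Let $\cF(T)$ denote the family of non-empty finite subsets of $T$. Dinh, Goberna, L\'opez and Volle \cite{DGLV} attached to every non-empty $\cH\subset\cF(T)$ the \textit{relaxed dual}
\[
(\mathrm{D}_{\cH})\qquad \sup_{H\in\cH,\ \mu\in\R_+^H}\ \inf_{x\in X}\Big\{f(x)+\sum_{t\in H}\mu_tf_t(x)\Big\},
\]
where $0\times(+\infty)=0$. The choice $\cH=\cF(T)$ gives the Lagrangian-Haar dual $(\mathrm{D})$, while
\[
\cH_k:=\{H\in\cF(T):\ |H|\le k\}
\]
allows $k$ multipliers. \textit{$\cH$-strong duality} means that $\inf\PP=\max(\mathrm{D}_{\cH})$. It is called \textit{stable} if it persists when $f$ is replaced by $f-x^*$, for every $x^*\in X^*$.

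For feasible problems with lower semicontinuous data and families that cover $T$, \cite[Theorem 5.1]{DGLV} shows that $\cH$-stable strong duality is equivalent to the convexity and $w^*$-closedness of
\[
\cA_{\cH}:=\bigcup_{H\in\cH,\ \mu\in\R_+^H}\epi\Big(f+\sum_{t\in H}\mu_tf_t\Big)^*.
\]
There remains the task of recognizing these two properties from the data. Convexity is automatic for directed families. For $\cH_1$, the verifiable hypothesis used in \cite[Theorem 5.3]{DGLV} and in the sequel \cite{DGLV2} is the concavity of $t\mapsto f_t(x)$ on a compact convex set $T$. For $\cH_k$, the classical sufficient condition \cite[Proposition 5.105]{BS} requires a compact $T$ and $k\ge\dim X$.

We obtain both properties from one integer attached to each infeasible point $x$, namely the Euler characteristic of its \textit{violation set}
\[
V(x):=\{t\in T:\ f_t(x)\ge0\}.
\]
For a compact planar $V(x)$, this is the number of components minus the number of holes. The data are assumed to be definable in an o-minimal structure, which covers semialgebraic functions, analytic functions on compact boxes, and expressions involving $\exp$ and $\log$. Under the Slater condition, the main results are the following.

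\begin{enumerate}
\item When $X=\R^n$, the function $x\mapsto\chi(V(x))$ defines a Laurent polynomial $\Psi$ that determines, for each $k$, the Euler characteristic of the space of $k$-element sets carrying a multiplier (Theorem \ref{thm:poly}). If $\Psi\neq0$, strong duality holds, and the number of multipliers needed is at most the order of the zero of $\Psi$ at $1$. For almost every polynomial perturbation of the right-hand side, this condition is necessary and this bound is exact (Theorem \ref{thm:generic}). Both results have versions for arbitrary definable families $\cH$.

\item Suppose that $\chi(V(x))$ belongs to a set $A\subset\Z$ for all infeasible $x$. If a rational polynomial of degree $k$ takes integer values on $A$ but not at $0$, then $\cH_k$-stable strong duality holds (Theorem \ref{thm:stable}). Here $X$ may be infinite-dimensional, provided that $T$ is compact and the data are upper semicontinuous (usc) in $t$. In particular, \textit{one multiplier suffices when the violation sets have odd Euler characteristic}, however many components or holes they have.

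\item A condition ``$\chi(V(x))\in A$'' guarantees one multiplier if and only if $A$ lies in a nonzero residue class. The condition ``$m$ does not divide $\chi(V(x))$'' bounds the number of multipliers if and only if $m$ is a prime power, and the best bound is then $m-1$ (Theorem \ref{thm:sharp}).
\end{enumerate}

Duality with one multiplier is a minimax statement. In that setting concavity has been weakened to quasiconcavity \cite{Sion}, to contractibility of the sets of best responses \cite{Debreu}, and to connectedness of intersections of level sets (see, e.g., \cite{Konig}, \cite{GH}). For several multipliers, there is the theory of Chebyshev systems on an interval \cite{KS}, and there are topological bounds on Helly and Carath\'eodory numbers that depend on the ambient dimension (\cite{GPPTW}, \cite{BK}). We are not aware of an earlier duality or minimax theorem whose hypothesis is an arithmetic condition on the Euler characteristic.

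Our tools have several antecedents. Hadwiger \cite{Hadwiger} and Klee \cite{Klee} used the Euler characteristic to prove intersection theorems for finitely many convex sets, and integration with respect to it is due to Viro \cite{Viro} and Schapira \cite{Schapira}. We apply it to the index set and to the decision space at the same time. The use of auxiliary polynomials follows the polynomial method of combinatorics (\cite{FW}, \cite{AF}), and the counterexample for composite moduli adapts a construction of Barrington, Beigel and Rudich \cite{BBR}.

Section 2 collects the facts we need on subprograms and definable sets. Section 3 proves the counting formula for semi-infinite problems and its generic converse. Section 4 treats $\cH_k$-stable strong duality, the minimax theorem, and the convexity of $\cA_{\cH_k}$. Section 5 examines the sharpness of the bounds and shows that definability cannot be dropped.

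\section{Preliminaries}

We write $E$ for the feasible set of $\PP$, $\alpha:=\inf\PP$, and $[f<\alpha]:=\{x\in X: f(x)<\alpha\}$. The index set $T$ is non-empty and may be finite. A polytope is the convex hull of a non-empty finite set, and $\ri$ denotes the relative interior.

\subsection{Subprogram duality}

We use the following two conditions, which also appear in \cite[Theorem 5.3]{DGLV}:
\begin{itemize}
\item[(a)] $\dom f\subset\bigcap_{t\in T}\dom f_t$.
\item[(b)] Some $\bar x\in\dom f$ satisfies $f_t(\bar x)<0$ for every $t\in T$.
\end{itemize}
For a finite set $H\subset T$, let $(\mathrm{P}_H)$ be the problem that retains only the constraints indexed by $H$. We call $H$ \textit{reducing} if $\inf(\mathrm{P}_H)=\alpha$. Let $\cR$ be the family of reducing sets and $r\PP$ their least cardinality, with $r\PP=+\infty$ if $\cR=\emptyset$. Finite supersets of reducing sets are reducing. The next lemma is standard; compare \cite[Theorem 3.1]{DGLV}.

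\begin{lemma}\label{lem:red}
Under {\rm (a)} and {\rm (b)}, the following are equivalent for a finite $H\subset T$:\newline
$\mathrm{(i)}$ $H\in\cR$.\newline
$\mathrm{(ii)}$ $H\cap V(x)\neq\emptyset$ for every $x\in[f<\alpha]$.\newline
$\mathrm{(iii)}$ $\inf_X\big(f+\sum_{t\in H}\mu_tf_t\big)=\alpha$ for some $\mu\in\R_+^H$.
\end{lemma}

\begin{pf}
By (b), $\alpha<+\infty$. If $\alpha=-\infty$, all three statements hold. Let $\alpha\in\R$.

$[\mathrm{(i)}\Rightarrow\mathrm{(ii)}]$ A point of $[f<\alpha]$ cannot be feasible for $(\mathrm{P}_H)$.

$[\mathrm{(ii)}\Rightarrow\mathrm{(iii)}]$ Consider the set of $(s,y)\in\R\times\R^H$ for which some $x\in\dom f$ satisfies $f(x)-\alpha<s$ and $f_t(x)<y_t$, $t\in H$. It is convex and non-empty, and it misses the origin. Separation gives a nonzero $(\mu_0,\mu)\ge0$ with $\mu_0(f-\alpha)+\sum_{t\in H}\mu_tf_t\ge0$ on $\dom f$. Evaluating at $\bar x$ shows that $\mu_0>0$. Divide by $\mu_0$ and use weak duality.

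$[\mathrm{(iii)}\Rightarrow\mathrm{(i)}]$ This is weak duality for $(\mathrm{P}_H)$.
\end{pf}

Thus, under (a) and (b), $\cH$-strong duality is equivalent to $\cH\cap\cR\ne\emptyset$, that is, to the $\cH$-reducibility of $\PP$. In particular, $\cH_k$-strong duality is equivalent to $r\PP\le k$.

\subsection{Euler characteristic of definable sets}

Fix an o-minimal structure on the real field (\cite{vdD}, \cite{DM}). Its members are the \textit{definable} sets, and a function is definable if its graph is. The reader may read ``semialgebraic'' for ``definable'' throughout.

A definable set $Y$ has a finite partition into cells $C$, and $\chi(Y):=\sum_C(-1)^{\dim C}$ does not depend on the partition. A compact interval has $\chi=1$, an open interval has $\chi=-1$, and a half-open interval has $\chi=0$. If $g:Y\to\Z$ is definable and takes finitely many values, put
\[
\int_Yg\,d\chi:=\sum_{j\in\Z}j\,\chi\big(g^{-1}(j)\big).
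\]
We use the following facts from \cite[Chapters 4 and 8]{vdD}.
\begin{itemize}
\item[(E1)] $\chi$ is additive over finite definable partitions and invariant under definable bijections. For a compact definable set it is the usual topological Euler characteristic.
\item[(E2)] If $W\subset S\times Y$ is definable, with fibres $W_s$, then $s\mapsto\chi(W_s)$ is definable, takes finitely many values, and $\chi(W)=\int_S\chi(W_s)\,d\chi$.
\end{itemize}

Let $Y^{[k]}$ be the family of $k$-element subsets of $Y$. By listing each of them in lexicographic order, we regard $Y^{[k]}$ as a definable subset of $Y^k$. By (E2) and induction, the set of $k$-tuples of distinct points of $Y$ has Euler characteristic $\prod_{i=0}^{k-1}(\chi(Y)-i)$. This set is a disjoint union of $k!$ copies of $Y^{[k]}$, which gives the known formula
\begin{equation}\label{eq:binom}
\chi\big(Y^{[k]}\big)=\binom{\chi(Y)}{k},
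\end{equation}
where $\binom zk:=z(z-1)\cdots(z-k+1)/k!$.

Convexity enters through the next lemma. A family $(C_s)_{s\in S}$ is called definable if $S$ and $\{(s,x):x\in C_s\}$ are definable.

\begin{lemma}\label{lem:key}
Let $U\subset\R^n$ be a non-empty, definable, relatively open convex set of dimension $d$. Then $\chi(U)=(-1)^d$. Moreover, if $(C_s)_{s\in S}$ is a definable family of convex open subsets of $U$, then
\begin{equation}\label{eq:key}
\chi\{s\in S:\ C_s=\emptyset\}=(-1)^d\int_U\chi\{s\in S:\ x\notin C_s\}\,d\chi(x).
\end{equation}
\end{lemma}

\begin{pf}
A non-empty open convex subset of $\R^d$ projects onto a set of the same kind in $\R^{d-1}$, and the fibres are open intervals. So $\chi(U)=(-1)^d$ by (E2) and induction. The same argument applies to each non-empty $C_s$. Hence $\chi(U\setminus C_s)$ equals $0$ if $C_s\neq\emptyset$, and $(-1)^d$ otherwise. Now compute the Euler characteristic of $\{(s,x)\in S\times U: x\notin C_s\}$ by (E2), once for each of the two projections.
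\end{pf}

\section{$\cH$-reducibility of semi-infinite problems}

In this section we assume (a), (b), and
\begin{itemize}
\item[(c)] $X=\R^n$, the set $T\subset\R^\ell$ is definable, $f$ is definable on $\dom f$, and $(t,x)\mapsto f_t(x)$ is definable on $T\times\dom f$.
\end{itemize}
We do not require $T$ to be closed or bounded, nor the data to be semicontinuous in $t$. We also assume that $\inf_Xf<\alpha$, since otherwise $\mu=0$ is a multiplier. Then
\[
U:=(\ri\dom f)\cap[f<\alpha]
\]
is a non-empty, definable, relatively open convex set, on which each $f_t$ is continuous. Let $d$ be its dimension, and put
\[
U_j:=\{x\in U:\ \chi(V(x))=j\},\qquad j\in\Z.
\]
By (E2), these sets are definable and only finitely many of them are non-empty.

\begin{definition}
The \emph{Euler polynomial} of $\PP$ is the Laurent polynomial
\[
\Psi(z):=1-(-1)^d\sum_{j\in\Z}\chi(U_j)\,z^j.
\]
\end{definition}

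\subsection{Illustrative examples}

\begin{example}\label{ex:1}\rm
Take the problem in \cite[Example 3.1]{DGLV}, where $f(x)=\langle x^*,x\rangle$ with $x^*\in\R^2_+\setminus\{0\}$, and the constraints are
\[
g_t(x):=-tx_1+(t-1)x_2+t-t^2\le0,\qquad t\in[0,1].
\]
By concavity in $t$, each $V(x)$ with $x\in U$ is a non-empty compact interval. Hence $U=U_1$ and $\Psi(z)=1-z$. It is shown in \cite{DGLV} that one multiplier suffices.
\end{example}

\begin{example}\label{ex:2}\rm
As in \cite[Example 3.2]{DGLV}, but with a continuous slack parameter, describe the same feasible set by $g_t(x)-s\le0$, $(t,s)\in[0,1]\times\,]0,1]$. No constraint is active at an optimal solution, so $\cR=\emptyset$. For fixed $t$, the set of $s$ with $(t,s)\in V(x)$ is empty or a half-open interval. Hence $U=U_0$ and $\Psi=0$.
\end{example}

\subsection{Counting the reducing sets}

For a family $\cH$ of finite subsets of $T$, write $\cH^{[k]}:=\cH\cap T^{[k]}$. We call $\cH$ definable if every $\cH^{[k]}$ is definable, as is the case for $\cF(T)$ and $\cH_k$. For such a family and $k\ge1$, define the integer
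\[
\iota_k(\cH):=(-1)^d\int_U\chi\big\{H\in\cH^{[k]}:\ H\cap V(x)\ne\emptyset\big\}\,d\chi(x).
\]
Neither conjugate functions nor multipliers occur in this expression.

\begin{theorem}[Counting formula]\label{thm:count}
For every definable $\cH\subset\cF(T)$ and every $k\ge1$, the set $\cH^{[k]}\cap\cR$ is definable and
\[
\chi\big(\cH^{[k]}\cap\cR\big)=\iota_k(\cH).
\]
In particular, if $\iota_k(\cH)\ne0$ for some $k$, then $\PP$ is $\cH$-reducible and $\cH$-strong duality holds.
\end{theorem}

\begin{pf}
The sets $C_H:=\{x\in U: f_t(x)<0,\ t\in H\}$ are convex and open in $U$. We claim that
\begin{equation}\label{eq:CH}
H\in\cR\iff C_H=\emptyset.
\end{equation}
If $H\in\cR$, then $C_H=\emptyset$ by Lemma \ref{lem:red}. If $H\notin\cR$, that lemma gives $x\in[f<\alpha]$ with $f_t(x)<0$ for all $t\in H$. Take $x_0\in U$. By convexity and (a), $(1-\varepsilon)x+\varepsilon x_0\in C_H$ for small $\varepsilon>0$. This proves (\ref{eq:CH}).

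For $x\in U$, we have $x\notin C_H$ if and only if $H$ meets $V(x)$. So the formula is (\ref{eq:key}) with $S=\cH^{[k]}$. Finally, a set with nonzero Euler characteristic is non-empty.
\end{pf}

For $\cH=\cF(T)$, all these numbers are determined by $\chi(T)$ and $\Psi$.

\begin{theorem}[Number of multipliers]\label{thm:poly}
For $|y|<1$,
\begin{equation}\label{eq:gen}
\sum_{k\ge1}\chi\big(\cR^{[k]}\big)\,y^k=(1+y)^{\chi(T)}\,\Psi\Big(\frac1{1+y}\Big).
\end{equation}
Consequently:\newline
$\mathrm{(i)}$ If strong duality fails for $\PP$ and $(\mathrm{D})$, then $\Psi=0$.\newline
$\mathrm{(ii)}$ If $r:=r\PP$ is finite, then $\Psi(z)=(1-z)^rQ(z)$ for a Laurent polynomial $Q$ with $Q(1)=\chi(\cR^{[r]})$.\newline
Thus, if $\Psi\ne0$, then $r\PP$ is at most the order of the zero of $\Psi$ at $1$, with equality if and only if $\chi(\cR^{[r]})\neq0$.
\end{theorem}

\begin{pf}
Put $N:=\chi(T)$ and $e_j:=(-1)^d\chi(U_j)$. By Lemma \ref{lem:key}, $\sum_je_j=1$. For $x\in U_j$, the $k$-element sets that meet $V(x)$ form the set $T^{[k]}\setminus(T\setminus V(x))^{[k]}$. By (\ref{eq:binom}), its Euler characteristic is $\binom Nk-\binom{N-j}k$. Theorem \ref{thm:count} gives
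\[
\chi\big(\cR^{[k]}\big)=\binom Nk-\sum_je_j\binom{N-j}k,\qquad k\ge1,
\]
and the right-hand side vanishes for $k=0$. Summing the binomial series gives (\ref{eq:gen}). With $y=(1-z)/z$ we obtain, for $z$ near $1$,
\begin{equation}\label{eq:rel}
\Psi(z)=\sum_{k\ge1}\chi\big(\cR^{[k]}\big)(1-z)^kz^{N-k}.
\end{equation}
Since $\cR^{[k]}=\emptyset$ for $k<r\PP$, the remaining assertions follow.
\end{pf}

For finite $T$, (\ref{eq:rel}) says that $\Psi(z)$ is the probability that the optimal value is unchanged when each constraint is deleted, independently, with probability $z$. For infinite $T$, statement (i) provides a constraint qualification.

\begin{corollary}\label{cor:cq}
If there is a duality gap between $\PP$ and $(\mathrm{D})$, or if $(\mathrm{D})$ is not solvable, then $\chi(U_0)=(-1)^d$. In particular, some $x\in[f<\alpha]$ has $\chi(V(x))=0$.
\end{corollary}

\begin{pf}
By Theorem \ref{thm:poly}(i), the constant coefficient of $\Psi$ is zero.
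\end{pf}

Theorem \ref{thm:poly} remains useful when some violation sets do have $\chi=0$.

\begin{example}[Quadrature on a closed curve]\rm
Let $T$ be a circle and $\sigma$ a probability measure with support $T$. Let $X$ be an $n$-dimensional space of continuous definable functions on $T$ that contains the constants. Suppose that $\{t:x(t)\le0\}$ has at most $k$ components for each $x\in X$. The problem
\[
\inf\int_Tx\,d\sigma\quad\text{s.t.}\quad -x(t)\le0,\ \ t\in T,
\]
has $\alpha=0$. Its multipliers are the quadrature formulas for $\sigma$ that have nonnegative weights and are exact on $X$.

For $x\in U$, the set $V(x)$ is either $T$ or a union of $j$ disjoint closed arcs, with $1\le j\le k$. So $\Psi$ is a polynomial of degree at most $k$, and $U_0$ consists of the nonzero functions $x\le0$. This is the product of an open half-line and the compact convex set $\{x\le 0:\int x\,d\sigma=-1\}$. Hence $\chi(U_0)=-1$ and $\Psi(0)=1+(-1)^n$.

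If $n$ is even, there is therefore a formula with at most $k$ nodes. If, in addition, fewer nodes do not suffice, then $\Psi=2(1-z)^k$ and $\chi(\cR^{[k]})=2$. In that case the number of formulas with $k$ nodes, when finite, is exactly two. (Compare \cite{BBS} for real elliptic curves.) The parity of $n$ matters, because the trigonometric polynomials of degree at most $k$ satisfy the hypothesis and need $k+1$ nodes.
\end{example}

\subsection{A generic converse}

Let $\mathcal P$ be the space of polynomials on $\R^\ell$ of degree at most $2n+1$. For $\theta\in\mathcal P$, let $(\mathrm{P}^\theta)$ be the problem with objective $f$ and constraints $f_t(x)+\theta(t)\le0$, $t\in T$. Let $\Theta\subset\mathcal P$ be an open set on which $(\mathrm{P}^\theta)$ satisfies (b). For instance, $\Theta$ can be a neighbourhood of $0$ if $T$ is bounded and $\sup_tf_t(\bar x)<0$.

A family $\cH$ is \textit{hereditary} if it contains the non-empty subsets of its members. Adding those subsets to a family does not affect $\cH$-strong duality.

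\begin{theorem}[Generic characterization of $\cH$-strong duality]\label{thm:generic}
For almost every $\theta\in\Theta$ such that $\inf_Xf<\inf(\mathrm{P}^\theta)$, the problem $(\mathrm{P}^\theta)$ has the following properties:\newline
$\mathrm{(i)}$ For every hereditary definable $\cH$, $\cH$-strong duality holds if and only if $\iota_k(\cH)\neq0$ for some $k\le n+1$.\newline
$\mathrm{(ii)}$ Strong duality holds if and only if $\Psi\ne0$, and then $\Psi(z)=(1-z)^{r(\mathrm{P}^\theta)}$.
\end{theorem}

\begin{pf}
For a finitely supported $\lambda:T\to\R_+$, put $g(\lambda):=\inf_X(f+\sum_t\lambda_tf_t)$. The Lagrangian-Haar dual of $(\mathrm{P}^\theta)$ has the value
\[
v(\theta)=\sup_\lambda\Big\{g(\lambda)+\sum_t\lambda_t\theta(t)\Big\}.
\]
Whenever $(\mathrm{P}^\theta)$ has no reducing set, (i) and (ii) follow from Theorems \ref{thm:count} and \ref{thm:poly}. This covers the case $g\equiv-\infty$. Otherwise $v$ is a proper convex function, finite on $\Theta$ by weak duality. So it is differentiable at almost every $\theta\in\Theta$. Fix such a $\theta$, and suppose that $(\mathrm{P}^\theta)$ has a reducing set.

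Let $S$ be a reducing set that is minimal for inclusion. Then $S\neq\emptyset$, and $|S|\le n+1$ by (\ref{eq:CH}) and Helly's theorem. By Lemma \ref{lem:red} and minimality, $S$ is the support of some $\lambda$ that attains $v(\theta)$. The linear form $\eta\mapsto\sum_t\lambda_t\eta(t)$ on $\mathcal P$ is then a subgradient of $v$ at $\theta$, hence its gradient.

If $S'$ is another minimal reducing set, with multiplier $\lambda'$, it follows that $\sum_t(\lambda_t-\lambda'_t)\eta(t)=0$ for all $\eta\in\mathcal P$. The members of $\mathcal P$ interpolate arbitrary values at $2n+2$ points, so $\lambda=\lambda'$ and $S=S'$. Therefore $\cR$ consists of the finite supersets of $S$.

Put $r:=|S|$. If a hereditary family $\cH$ meets $\cR$, then $\cH^{[r]}\cap\cR=\{S\}$, and $\iota_r(\cH)=1$. With Theorem \ref{thm:count}, this proves (i). By (\ref{eq:binom}), the left-hand side of (\ref{eq:gen}) equals $y^r(1+y)^{\chi(T)-r}$, which proves (ii).
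\end{pf}

\section{$\cH_k$-stable strong duality}

We now suppose only that the numbers $\chi(V(x))$ are known to lie in a non-empty set $A\subset\Z$. The relevant invariant comes from the theory of integer-valued polynomials \cite{CC}.

\begin{definition}
$\kappa(A)$ is the least degree of a polynomial $\pi\in\Q[z]$ such that $\pi(A)\subset\Z$ and $\pi(0)\notin\Z$. If there is no such polynomial, $\kappa(A):=+\infty$.
\end{definition}

\begin{proposition}\label{prop:kappa}
$\mathrm{(i)}$ For $k\ge1$, one has $\kappa(A)\ge k$ if and only if there are integers $e_a$, $a\in A$, finitely many of them nonzero, such that $(1-z)^k$ divides the Laurent polynomial $1-\sum_ae_az^a$.\newline
$\mathrm{(ii)}$ $\kappa(A)=1$ if and only if $A$ lies in a nonzero residue class, that is, $A\subset a+m\Z$ with $m\ge2$ and $m\nmid a$.\newline
$\mathrm{(iii)}$ If $A$ is finite and $0\notin A$, then $\kappa(A)\le|A|$.\newline
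$\mathrm{(iv)}$ If the prime power $q$ divides no element of $A$, then $\kappa(A)\le q-1$.
\end{proposition}

\begin{pf}
(i) Let $\Lambda\subset\Z^k$ be the group generated by the vectors $(1,a,\dots,a^{k-1})$, $a\in A$, and let $u:=(1,0,\dots,0)$. Applying $(z\frac{d}{dz})^i$ at $z=1$, for $0\le i<k$, shows that the integers $e_a$ exist if and only if $u\in\Lambda$. In that case $\pi(0)=\sum_ae_a\pi(a)$ whenever $\deg\pi<k$, so $\kappa(A)\ge k$. If $u\notin\Lambda$, some homomorphism $\Z^k/\Lambda\to\Q/\Z$ is nonzero at $u$. It lifts to a homomorphism $\Z^k\to\Q$, whose coefficients define a polynomial showing that $\kappa(A)<k$.

(ii) If $A$ lies in a nonzero residue class, take $\pi(z)=(z-a)/m$. Conversely, let $\kappa(A)=1$, fix $a\in A$, and let $g\Z$, $g\ge 0$, be the group generated by $A-a$. For $k=2$ we have $u\notin\Lambda$, which means that $a\notin g\Z$. Take $m=g$, or $m=|a|+1$ if $g=0$.

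(iii) Take $\pi(z)=\frac12\prod_{a\in A}(1-z/a)$.

(iv) Let $q$ be a power of the prime $p$. The identity $a\binom{a-1}{q-1}=q\binom aq$ shows that
\begin{equation}\label{eq:lucas}
q\nmid a\ \Longrightarrow\ \binom{a-1}{q-1}\equiv0\pmod p .
\end{equation}
Since $\binom{-1}{q-1}=(-1)^{q-1}$, we can take $\pi(z)=\frac1p\binom{z-1}{q-1}$.
\end{pf}

\begin{lemma}\label{lem:helly}
Let $U$ be as in Lemma \ref{lem:key}, and let $(C_t)_{t\in T}$ be a definable family of convex open subsets of $U$. Suppose that $\chi\{t:x\notin C_t\}\in A$ for all $x\in U$ and that $k:=\kappa(A)$ is finite. Then $\bigcap_{t\in H}C_t=\emptyset$ for some $H\in\cH_k$.
\end{lemma}

\begin{pf}
Suppose not. Put $N:=\chi(T)$ and $e_a:=(-1)^d\chi\{x\in U:\chi\{t:x\notin C_t\}=a\}$. For $1\le i\le k$, apply (\ref{eq:key}) to the sets $\bigcap_{t\in H}C_t$, $H\in T^{[i]}$, none of which is empty. By (\ref{eq:binom}) and $\sum_ae_a=1$, we get
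\[
\sum_{a\in A}e_a\binom{N-a}i=\binom Ni,\qquad 0\le i\le k.
\]
The polynomials $\binom{N-z}i$ span the polynomials $\pi$ of degree at most $k$. Hence $\pi(0)=\sum_ae_a\pi(a)$ for all of these. As the $e_a$ are integers, this contradicts $\kappa(A)=k$.
\end{pf}

The bound does not involve $d$, so compactness of $T$ carries it over to infinite dimension. Definability on a polytope is understood in linear coordinates on its span.

\begin{theorem}[Minimax theorem]\label{thm:minimax}
Let $T$ be compact and definable, let $D$ be a non-empty convex subset of a real vector space, and let $k:=\kappa(A)<+\infty$. Let $F:T\times D\to\R$ be usc in $t$ and quasiconvex in $x$. Assume that, for each polytope $K\subset D$, $F$ is definable on $T\times K$ and every $F(t,\cdot)$ is usc on $K$. Then:\newline
$\mathrm{(i)}$ If $\rho\in\R$ and $\chi\{t:F(t,x)\ge\rho\}\in A$ for all $x\in D$, then some $H\in\cH_k$ satisfies $\max_{t\in H}F(t,x)\ge\rho$ for all $x\in D$.\newline
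$\mathrm{(ii)}$ If every non-empty set $\{t:F(t,x)\ge\rho\}$, with $x\in D$ and $\rho\in\R$, has its Euler characteristic in $A$, then
\[
\inf_{x\in D}\max_{t\in T}F(t,x)=\max_{H\in\cH_k}\ \inf_{x\in D}\ \max_{t\in H}F(t,x).
\]
In particular, $\inf_D\max_TF=\max_T\inf_DF$ if all these Euler characteristics are odd.
\end{theorem}

\begin{pf}
(i) For $x\in D$, the set
\[
Z_x:=\{(t_1,\dots,t_k)\in T^k:\ \max\nolimits_iF(t_i,x)\ge\rho\}
\]
is compact. Given finitely many points of $D$, let $K$ be their convex hull. Apply Lemma \ref{lem:helly} to $U=\ri K$ and $C_t=\{x\in U:F(t,x)<\rho\}$. We obtain $t_1,\dots,t_k$, possibly with repetitions, such that $\max_iF(t_i,\cdot)\ge\rho$ on $\ri K$. By upper semicontinuity, the inequality holds on $K$. So the sets $Z_x$ have the finite intersection property, and therefore a common point.

(ii) Let $\rho$ be the left-hand side. The inequality $\ge$ is clear, and there is nothing more to prove if $\rho=-\infty$. Otherwise all the sets $\{t:F(t,x)\ge\rho\}$ are non-empty, and (i) applies. The last assertion follows from Proposition \ref{prop:kappa}(ii).
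\end{pf}

A finite convex function on a polytope is usc \cite[Theorem 10.2]{Rock}, so the semicontinuity in $x$ is automatic when $F(t,\cdot)$ is convex. For general $X$ we replace (c) by:
\begin{itemize}
\item[(c$'$)] $T$ is compact and definable, $t\mapsto f_t(x)$ is usc for each $x\in\dom f$, and, for each polytope $K\subset\dom f$, the functions $f$ and $(t,x)\mapsto f_t(x)$ are definable on $K$ and $T\times K$, respectively.
\end{itemize}

\begin{theorem}[$\cH_k$-stable strong duality]\label{thm:stable}
Assume {\rm (a)}, {\rm (b)}, and either {\rm (c)} or {\rm (c$'$)}. If $\chi(V(x))\in A$ for every $x\in(\dom f)\setminus E$, and $\kappa(A)\le k<+\infty$, then $\cH_k$-stable strong duality holds. In particular, it holds:\newline
$\mathrm{(i)}$ with $k=1$, if these Euler characteristics are all odd, or lie in any other nonzero residue class;\newline
$\mathrm{(ii)}$ if they are nonzero and take at most $k$ distinct values;\newline
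$\mathrm{(iii)}$ with $k=q-1$, if none of them is divisible by the prime power $q$.
\end{theorem}

\begin{pf}
Replacing $f$ by $f-x^*$ does not affect the hypotheses. So it suffices to find a reducing set in $\cH_k$. If $[f<\alpha]=\emptyset$, every finite set is reducing. Otherwise, note that $[f<\alpha]\subset(\dom f)\setminus E$. Under (c), apply Lemma \ref{lem:helly} to the set $U$ of Section 3, with $C_t=\{x\in U:f_t(x)<0\}$, and use (\ref{eq:CH}). Under (c$'$), apply Theorem \ref{thm:minimax}(i) with $D=[f<\alpha]$, $F(t,x)=f_t(x)$ and $\rho=0$, and use Lemma \ref{lem:red}. The three particular cases follow from Proposition \ref{prop:kappa}.
\end{pf}

If $T$ is compact and convex and $t\mapsto f_t(x)$ is usc and concave, then every non-empty $V(x)$ has $\chi=1$. Thus Theorem \ref{thm:stable}(i) contains the definable case of \cite[Theorem 5.3]{DGLV}.

\begin{remark}\rm
Other families can be handled by changing the index set. Assume (a), (b), (c$'$), let $\Sigma\subset T^k$ be non-empty, compact and definable, and let $\cH$ consist of the sets $\{t_1,\dots,t_k\}$ with $(t_1,\dots,t_k)\in\Sigma$. Suppose that, for each $x\in(\dom f)\setminus E$, the tuples of $\Sigma$ having an entry in $V(x)$ form a set of odd Euler characteristic. Then $\cH$-stable strong duality holds. The proof is the same, with $F=\max_if_{t_i}(x)$ on $\Sigma\times[f<\alpha]$.
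\end{remark}

Without the Slater condition, the relaxed dual is still as good as $(\mathrm{D})$.

\begin{corollary}[Convexity of $\cA_{\cH_k}$]\label{cor:convex}
Assume {\rm (a)} and {\rm (c$'$)}. Suppose that every non-empty set $\{t:f_t(x)\ge\rho\}$, with $x\in\dom f$ and $\rho\in\R$, has its Euler characteristic in $A$, and that $\kappa(A)\le k<+\infty$. Then $\cA_{\cH_k}=\cA_{\cF(T)}$. In particular, $\cA_{\cH_k}$ is convex and $\sup(\mathrm{D}_{\cH_k})=\sup(\mathrm{D})$.
\end{corollary}

\begin{pf}
Let $(x^*,s)\in\epi(f+\sum_t\lambda_tf_t)^*$, where $\lambda\ge0$ is finitely supported. We must show that $(x^*,s)\in\cA_{\cH_k}$, and we may assume that $\gamma:=\sum_t\lambda_t>0$. On $T\times\dom f$, put
\[
F(t,x):=f(x)-\langle x^*,x\rangle+\gamma f_t(x).
\]
Then $\max_tF(t,x)\ge-s$ for all $x\in\dom f$. Theorem \ref{thm:minimax}(i) gives $H\in\cH_k$ with $\max_{t\in H}F(t,\cdot)\ge-s$. By separation in $\R^H$, as in Lemma \ref{lem:red}, some convex combination $\sum_{t\in H}\nu_tF(t,\cdot)$ is at least $-s$ on $\dom f$. This says that $(x^*,s)\in\epi(f+\sum_{t\in H}\gamma\nu_tf_t)^*$. The set $\cA_{\cF(T)}$ is always convex \cite[Section 2.1]{DGLV}.
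\end{pf}

\section{Sharpness of the bounds}

Our extremal problems all have the following form. Let $\tau_1,\dots,\tau_s$ be non-empty sets with union $I:=\{1,\dots,n\}$, and let $w_1,\dots,w_s\in\Z$. Let $T$ be a disjoint union of non-empty compact polyhedra $T_j$ with $\chi(T_j)=w_j$; finite graphs will do. The associated \textit{covering problem} is
\[
\inf_{x\in\R^n}\ -\sum_{i\in I}x_i\quad\text{s.t.}\quad f_t(x):=\max_{i\in\tau_j}x_i\le0,\ \ t\in T_j,\ j=1,\dots,s.
\]
It has continuous semialgebraic data, satisfies (a), (b), (c) and (c$'$), and has $\alpha=0$. For $W\subset I$, put
\begin{equation}\label{eq:h}
h(W):=\sum_{j:\ \tau_j\cap W\neq\emptyset}w_j .
\end{equation}

\begin{lemma}\label{lem:model}
$\mathrm{(i)}$ The set $\{t:f_t(x)\ge\rho\}$ has Euler characteristic $h(W)$, where $W=\{i:x_i\ge\rho\}$. It is non-empty if and only if $W$ is.\newline
$\mathrm{(ii)}$ $r\PP$ is the least number of sets $\tau_j$ that cover $I$.\newline
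$\mathrm{(iii)}$ $\Psi(z)=\sum_{W\subset I}(-1)^{|W|}z^{h(W)}$.\newline
$\mathrm{(iv)}$ Let $1\le\delta\le n$, and let $h$ be any integer-valued function of $W\subset I$, with $h(\emptyset)=0$, that is a polynomial of degree at most $\delta$ in the indicator vector of $W$. Then $h$ has the form {\rm (\ref{eq:h})}, where the $\tau_j$ are all the non-empty sets with at most $\delta$ elements. The resulting problem has $r\PP=\lceil n/\delta\rceil$.
\end{lemma}

\begin{pf}
(i) The set is the union of those $T_j$ for which $\tau_j$ meets $W$.

(ii) A subproblem has the value $0$ if every variable occurs in its constraints, and the value $-\infty$ otherwise.

(iii) Here $U=\{x:\sum_ix_i>0\}$ and $d=n$. For $W\neq\emptyset$, consider the set of $x\in U$ with $\{i:x_i\ge0\}=W$. It projects onto the open negative orthant of $\R^{I\setminus W}$. Each fibre has the form $\{y\in\R^W_+:\sum_iy_i>c\}$ with $c\ge0$, which is the product of a compact simplex and an open half-line. So the set has Euler characteristic $(-1)^{n-|W|+1}$. These sets partition $U$, and the formula follows from (i).

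(iv) Let $u_i=0$ for $i\in W$ and $u_i=1$ otherwise. By M\"obius inversion, the multilinear expansion of $h$ in the $u_i$ has integer coefficients. It has degree at most $\delta$ and vanishes at $(1,\dots,1)$. Hence $h=\sum_jw_j(1-\prod_{i\in\tau_j}u_i)$ for suitable integers $w_j$, which is (\ref{eq:h}). The value of $r\PP$ follows from (ii).
\end{pf}

We first show that Theorem \ref{thm:poly} extracts from $\Psi$ all that it can say about the number of multipliers.

\begin{theorem}[Realization of Euler polynomials]\label{thm:real}
Let $\Psi$ be a Laurent polynomial with integer coefficients, and let $r\ge1$ be an integer. There is a problem as in Section 3 with Euler polynomial $\Psi$ and $r\PP=r$ if and only if $(1-z)^r$ divides $\Psi$.

Consequently, for every non-empty $A\subset\Z$, $\kappa(A)$ is the supremum of $r\PP$ over those problems that satisfy $\chi(U_j)=0$ for all $j\notin A$.
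\end{theorem}

\begin{pf}
Necessity is Theorem \ref{thm:poly}(ii). For sufficiency, write
\[
\Psi(z)=(1-z)^{r-1}\Big(1-\sum_ae_az^a\Big),\qquad e_a\in\Z,\quad\sum_ae_a=1.
\]
Choose $n\ge2$ with $2^{n-1}\ge\sum_a|e_a|$. The set $I$ has $2^{n-1}$ subsets of odd size and $2^{n-1}-1$ non-empty subsets of even size. Give $h$ the value $a$ on $e_a$ odd sets if $e_a>0$, and on $-e_a$ non-empty even sets if $e_a<0$. Equally many odd sets and non-empty even sets remain. On all of them, give $h$ one value $a_0$ with $e_{a_0}\ne0$. With $h(\emptyset)=0$, we have
\begin{equation}\label{eq:assign}
\sum_{W\subset I}(-1)^{|W|}z^{h(W)}=1-\sum_ae_az^a .
\end{equation}
Lemma \ref{lem:model}(iv), with $\delta=n$, gives a covering problem with this Euler polynomial and with $r\PP=1$. Now add $r-1$ elements to $I$, each forming a new singleton $\tau_j$ with $w_j=1$. By Lemma \ref{lem:model}(ii) and (iii), each addition raises $r\PP$ by one and multiplies the Euler polynomial by $1-z$.

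The last assertion follows from the first, Theorem \ref{thm:poly}(i), and Proposition \ref{prop:kappa}(i).
\end{pf}

Theorem \ref{thm:stable} assumes more, namely that $U_j$ is empty for $j\notin A$. To test it, let $M(A)$ be the supremum of $r\PP$ over the covering problems in which \textit{every} non-empty set $\{t:f_t(x)\ge\rho\}$ has its Euler characteristic in $A$. By Theorem \ref{thm:stable}, $1\le M(A)\le\kappa(A)$.

\begin{theorem}[Exact bounds]\label{thm:sharp}
$\mathrm{(i)}$ $M(A)=1$ if and only if $A$ lies in a nonzero residue class.\newline
$\mathrm{(ii)}$ If $A$ consists of $k$ consecutive positive integers, then $M(A)=k$.\newline
$\mathrm{(iii)}$ For $m\ge2$,
\[
M(\Z\setminus m\Z)=\begin{cases}m-1,&\text{if $m$ is a prime power,}\\ +\infty,&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{pf}
(i) If $A$ lies in a nonzero residue class, then $\kappa(A)=1$. If not, Proposition \ref{prop:kappa} gives integers $e_a$, $a\in A$, with $\sum_ae_a=1$ and $\sum_aae_a=0$. The function $h$ in (\ref{eq:assign}) takes values in $A$ on non-empty sets. Differentiating (\ref{eq:assign}) at $z=1$ gives $\sum_W(-1)^{|W|}h(W)=0$. Up to sign, this sum is the coefficient of degree $n$ in the multilinear expansion of $h$. So Lemma \ref{lem:model}(iv) applies with $\delta=n-1$ and gives $r\PP=2$.

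(ii) Let $A=\{a,\dots,a+k-1\}$ and $T=\{1,\dots,a+k-1\}$. Take one variable $x_J$ for each $a$-element set $J\subset T$, and put $f_t(x)=\max_{J\ni t}x_J$. A non-empty set $\{t:f_t(x)\ge\rho\}$ is a union of sets $J$, so its cardinality lies in $A$. A set $H$ is reducing if and only if it meets every $J$, that is, if and only if $|H|\ge k$. Hence $M(A)\ge k$, and Proposition \ref{prop:kappa}(iii) gives equality.

(iii) For a prime power $m$, combine Proposition \ref{prop:kappa}(iv) with (ii) applied to $\{1,\dots,m-1\}$.

Otherwise let $p_1<p_2$ be primes dividing $m$, let $\nu\ge1$, and put $q_i:=p_i^\nu$. Following the idea of \cite{BBR}, define
\[
B_i(z):=1+(-1)^{q_i}\binom{z-1}{q_i-1},\qquad h(W):=p_2B_1(|W|)+p_1B_2(|W|),
\]
with $n:=q_1q_2-1$. Then $h(\emptyset)=0$ and $h$ has degree at most $q_2-1$. If $W\neq\emptyset$, then $q_i\nmid|W|$ for at least one $i$. For that $i$, (\ref{eq:lucas}) gives $B_i(|W|)\equiv1\pmod{p_i}$. Hence $p_i\nmid h(W)$, and so $m\nmid h(W)$. Lemma \ref{lem:model}(iv) gives a problem with $r\PP\ge n/(q_2-1)\ge q_1$, and $\nu$ is arbitrary.
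\end{pf}

\begin{corollary}\label{cor:iff}
For a non-empty $A\subset\Z$, the following are equivalent:\newline
$\mathrm{(i)}$ $\min_D\max_TF=\max_T\min_DF$ whenever $T$ is compact and semialgebraic, $D$ is a polytope, $F$ is continuous, semialgebraic and convex in $x$, and all non-empty sets $\{t:F(t,x)\ge\rho\}$ have their Euler characteristic in $A$.\newline
$\mathrm{(ii)}$ $A$ lies in a nonzero residue class.
\end{corollary}

\begin{pf}
$[\mathrm{(ii)}\Rightarrow\mathrm{(i)}]$ Use Theorem \ref{thm:minimax}(ii) and Proposition \ref{prop:kappa}(ii).

$[\mathrm{(i)}\Rightarrow\mathrm{(ii)}]$ If (ii) fails, take the problem constructed for Theorem \ref{thm:sharp}(i), and let $F(t,x)=f_t(x)$ on the unit simplex $D$. Then $\min_D\max_TF=1/n$. On the other hand, $\max_T\min_DF=0$, because every $\tau_j$ is a proper subset of $I$.
\end{pf}

\begin{remark}\rm
We have proved that $M(A)=\kappa(A)$ when $\kappa(A)\le2$ and in cases (ii) and (iii) of Theorem \ref{thm:sharp}. We have not determined whether this equality holds for every $A$.
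\end{remark}

The last two examples concern the hypotheses. The first shows that a bound on the Betti numbers cannot replace the nonvanishing of $\chi$.

\begin{example}\rm
Let $X$ be the space of symmetric $N\times N$ matrices, $T$ the unit sphere of $\R^N$, $f(x)=-\operatorname{tr}x$, and $f_t(x)=t^\top xt$. A non-empty $V(x)$ deformation retracts onto the unit sphere of the sum of the eigenspaces of $x$ with nonnegative eigenvalues. So its Betti numbers add up to $2$, and $\chi(V(x))\in\{0,2\}$. A multiplier must make $\sum_t\mu_ttt^\top$ equal to the identity matrix. Hence $r\PP=N$.
\end{example}

The second shows that Theorem \ref{thm:stable}(i) fails without definability, even when each non-empty violation set has one of three simple homotopy types.

\begin{example}\rm
Let $X=\R^2$, $f(x)=x_1-2x_2$ and $T=[0,1]^2$. Enumerate the dyadic intervals $[i2^l,(i+1)2^l[$, with $i\ge0$ and $l\in\Z$, as $[a_j,c_j[$, $j\ge1$, and let $b_j$ be their midpoints. The squares
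\[
R_j:=[b_j,c_j[\,\times\,[a_j,b_j[
\]
partition $\{x:0\le x_2<x_1\}$, as one sees by taking the smallest dyadic interval containing $x_1$ and $x_2$.

Choose closed triangles $\Delta_0,\Delta_1,\ldots\subset T$ that have a common vertex $o$, are otherwise disjoint, and have diameters tending to $0$. Choose $t_*\in T$ outside all of them. For $j\ge1$, split $\partial\Delta_j$ into two closed arcs $\gamma_j,\gamma_j'$ with the same two endpoints, one of which is $o$. Attach convex functions to closed sets as follows:
\[
\begin{array}{c|c|c|c|c|c|c}
T&\{t_*\}&\{o\}&\partial\Delta_0&\gamma_j&\gamma_j'&\Delta_j\ (j\ge1)\\ \hline
-1&x_2-x_1&x_1&x_2&x_1-b_j&x_2-a_j&\max\{x_1-c_j,\,x_2-b_j\}
\end{array}
\]
Let $f_t$ be the maximum of the functions attached to the sets containing $t$. Then $f_t\le f_o=\max\{-1,x_1,x_2\}$ for $t\ne t_*$. Each set $\{t:f_t(x)\ge\rho\}$ is a union of sets from the table, and it is closed because the triangles shrink to $o$. So $t\mapsto f_t(x)$ is usc, and (a) and (b) hold with $\bar x=(-1,-2)$.

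For $j\ge1$, the set $V(x)\cap\Delta_j$ is the circle $\partial\Delta_j$ if $x\in R_j$. Otherwise it is empty, or it is $\{o\}$, one arc, or all of $\Delta_j$. These contractible pieces can be retracted to $o$ simultaneously, since their diameters tend to $0$. Therefore a non-empty $V(x)$ has the homotopy type of
\begin{itemize}
\item a point, if $x_2<0$;
\item the disjoint union of a circle and a point, if $x_2\ge\max\{0,x_1\}$;
\item a wedge of two circles, if $0\le x_2<x_1$.
\end{itemize}
Its Euler characteristic is $1$, $1$ or $-1$, respectively, and so it is always odd.

The feasible set is $\{x:x_2\le x_1\le0\}$, and $\inf\PP=0$. However, the subproblem with the single constraint $t_*$ is unbounded along $(s,s)$ as $s\to+\infty$. Every other subproblem with one constraint is unbounded along $(-s,0)$. Hence $\sup(\mathrm{D}_{\cH_1})=-\infty$.
\end{example}

\end{document}
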